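\documentclass[10pt]{article}
\usepackage[a4paper,margin=32mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\title{Sharp shift thresholds of asynchronous HSS iterations\\ for a model convection-diffusion problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The asynchronous Hermitian and skew-Hermitian splitting (HSS) iteration with one diagonal inner step is studied for the constant-coefficient convection-diffusion equation in dimension $d=2,3$. Centered differences are used on grids that resolve the convection, and the matrix is scaled to have diagonal $2d$. Existing theory covers shifts $\alpha\ge 2d$. We let the grid be cut along $r$ coordinate directions into blocks at least two points wide. Messages of the two half-steps are kept distinct, but may be delayed and reordered arbitrarily. Convergence then holds for all such grids and partitions if and only if $\alpha\ge\max\{d,2r\}$. In particular, slabs have the threshold of the synchronous method. For $r\ge2$, the admissible margin below $2r$ is, up to constant factors, the inverse norm of the discrete Green's matrix of the cross points. With $m$ equal blocks and $n$ points per direction, it has order $1/(m+\log n)$ for $r=2$ and $1/(1+m/n)$ for $r=3$. The exact uniform threshold is also found when each process uses its own current data and sends both half-steps in one message.
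\end{abstract}

\section{Introduction}

Consider a non-Hermitian linear system $Ax=f$ and two nonsingular matrices $M$ and $F$. They define the alternating iteration
\begin{equation}\label{eq:sync}
y^k=x^k+M^{-1}(f-Ax^k),\qquad x^{k+1}=y^k+F^{-1}(f-Ay^k),
\end{equation}
whose error is propagated by
\[
T:=T_FT_M,\qquad T_M:=I-M^{-1}A,\qquad T_F:=I-F^{-1}A.
\]
The HSS method \cite{BGN} takes $M=\alpha I+H$ and $F=\alpha I+S$, where $H$ and $S$ are the Hermitian and skew-Hermitian parts of $A$, and $\alpha>0$ is a shift. Gbikpi-Benissan, Zou and Magoul\`es \cite{GZM} formulated an asynchronous version of \eqref{eq:sync}. They proved convergence under arbitrary delays when
\begin{equation}\label{eq:Q}
\rho(|Q|)<1,\qquad Q:=\begin{bmatrix}0&T_M\\T_F&0\end{bmatrix}.
\end{equation}
Their asynchronous HSS method takes for $M$ and $F$ the diagonals of $\alpha I+H$ and $\alpha I+S$. For the seven-point convection-diffusion matrix with diagonal $6$, their theory covers $\alpha\ge6$. Yet their fastest runs use $\alpha=3$, where, with this scaling, $\rho(|Q|)$ is close to $\sqrt3$. This raises the question of which shifts actually withstand all delays.

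Conditions such as \eqref{eq:Q} descend from Chazan and Miranker \cite{CM} and Baudet \cite{Baudet}; see the survey \cite{FS}. The necessity theorem of \cite{CM} lets each unknown have its own delay. It does not apply when a process delivers a whole block at once. A similar gap between provable and observed parameters was reported for second order Richardson iterations by Chow, Frommer and Szyld \cite{CFS}. For symmetric positive definite systems, random updates with bounded delays give convergence in expectation beyond the classical condition \cite{ADG}, with recent bounds that depend on the partition \cite{CarsonMa}. Under arbitrary delays, Fourier analysis along the interfaces has been used for optimized Schwarz methods on strips \cite{MSV,EGMS}, and we borrow this idea. Sufficient conditions for those methods with cross points are given in \cite{GMS}.

We answer the question for the constant-coefficient model problem on Cartesian partitions whose blocks are at least two points wide. The answer depends on the shape of the partition, which \eqref{eq:Q} does not see. In three dimensions, the smallest shifts that work for all grids resolving the convection, and for all partitions of a given shape, are as follows.
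\begin{center}
\begin{tabular}{lccc}
\hline
& slabs ($r=1$) & pencils ($r=2$) & boxes ($r=3$)\\
\hline
synchronous iteration & $3$ & $3$ & $3$\\
sufficient condition \eqref{eq:Q} & $6$ & $6$ & $6$\\
all schedules (Theorem~\ref{th:threshold}) & $3$ & $4$ & $6$\\
paired schedules (Theorem~\ref{th:threshold}) & $3$ & $1+\sqrt7$ & $3+\sqrt6$\\
\hline
\end{tabular}
\end{center}
In a paired schedule, each process uses its own current data and sends both half-steps together. The obstruction to convergence is located at the cross points of the partition, and Theorem~\ref{th:green} measures it, up to constant factors, for each individual partition.

Section~\ref{sec:gen} gives the tools and the asynchronous model. Section~\ref{sec:main} proves the convergence and divergence conditions and deduces the thresholds. Section~\ref{sec:impl} discusses their scope for implementations, and Section~\ref{sec:con} concludes.

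\section{Generalities}\label{sec:gen}

\subsection{Notation and discrete Green's function}

Absolute values of matrices and vectors, and the relations $\le$ and $<$, are entrywise. For symmetric matrices, $\preceq$ is the order of quadratic forms. We write $\rho$ for the spectral radius, $e_i$ for a unit vector and $\one$ for the vector of ones. For grid points, $|i-l|$ is the distance in the maximum norm.

Let $L$ be the Dirichlet Laplacian on $\{1,\dots,n\}^r$, with diagonal $2r$ and entries $-1$ between neighbors. If $x$ is extended by zero, then $x\tp Lx$ is the sum of $(x_i-x_l)^2$ over the edges of $\mathbb Z^r$. The following bounds are the classical estimates for the simple random walk, combined with monotonicity in the domain.

\begin{lemma}[see Sections 1.5 and 1.6 of \cite{Lawler}]\label{lem:green}
Let $n\ge4$ and $G:=L^{-1}\ge0$. There is an absolute constant $C$ such that
\[
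G_{il}\le C\log\frac{2n}{1+|i-l|}\quad(r=2),\qquad G_{il}\le\frac{C}{1+|i-l|}\quad(r=3).
\]
If $r=2$ and $i\in[n/4,3n/4]^2$, then $G_{ii}\ge C^{-1}\log n$.
\end{lemma}

\subsection{Asynchronous alternating iterations}

Let $\Pi_1,\dots,\Pi_m$ be the coordinate projectors onto the blocks of a partition of the unknowns. From now on, $x^k$ and $y^k$ denote errors. The asynchronous scheme is
\begin{equation}\label{eq:async}
\begin{aligned}
\Pi_sy^k&=\sum_q\Pi_sT_M\Pi_q\,x^{\delta_s(q,k)},\\
\Pi_sx^{k+1}&=\begin{cases}\sum_q\Pi_sT_F\Pi_q\,y^{\delta'_s(q,k)},&s\in\Omega_k,\\ \Pi_sx^k,&s\notin\Omega_k.\end{cases}
\end{aligned}
\end{equation}

\begin{definition}
A \emph{schedule} consists of possibly empty sets $\Omega_k\subset\{1,\dots,m\}$ and of indices $\delta_s(q,k),\delta'_s(q,k)\in\{0,\dots,k\}$. Every $s$ belongs to infinitely many $\Omega_k$, and the indices tend to infinity with $k$. A schedule is \emph{fresh} if $\delta_s(s,k)=\delta'_s(s,k)=k$ for all $s$ and $k$. It is \emph{paired} if it is fresh and $\delta=\delta'$.
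\end{definition}

The model of \cite{GZM} has $\delta=\delta'$, without freshness. It can simulate any schedule of \eqref{eq:async}: replace step $k$ by a step $2k$ with no update and indices $2\delta$, followed by a step $2k+1$ with set $\Omega_k$ and indices $2\delta'$. Convergence for all schedules therefore means the same in both models.

Define the indexed family
\[
\mathcal B:=(B_{sqt})_{s,q,t},\qquad B_{sqt}:=\Pi_sT_F\Pi_qT_M\Pi_t.
\]
Let $\mathcal B'$ be obtained by replacing, for all $q\ne s$, the two members $B_{ssq}$ and $B_{sqq}$ by their sum. Both families sum to $T$.

\begin{lemma}\label{lem:semi}
For any schedule and any $x^0$, there is a seminorm $\phi$ on row vectors such that
\begin{equation}\label{eq:semi}
\phi(z)\le\sum_{B\in\mathcal B}\phi(zB)\qquad\text{for all }z,
\end{equation}
and such that $\phi=0$ implies $x^k\to0$. In particular, $x^k\to0$ if $\rho(\sum_{B\in\mathcal B}|B|)<1$. For paired schedules, the same statements hold with $\mathcal B'$.
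\end{lemma}

\begin{proof}
If $s\in\Omega_k$, then
\[
\Pi_sx^{k+1}=\sum_{q,t}B_{sqt}\,x^{\delta_q(t,\delta'_s(q,k))}.
\]
In a paired schedule, the terms $B_{ssq}$ and $B_{sqq}$ have the same index $\delta_s(q,k)$. Using the last update of each block, we obtain $x^k=\sum_BBx^{k_B}$ for large $k$, where $k_B<k$ and $k_B\to\infty$ with $k$. Put
\[
R_k:=\max\{1,\|x^0\|,\dots,\|x^k\|\},\qquad\phi(z):=\limsup_{k\to\infty}|zx^k|/R_k.
\]
This is a seminorm, and \eqref{eq:semi} follows from $R_{k_B}\le R_k$. If $\phi=0$, then $\|x^k\|=o(R_k)$. Hence $R_k$ is eventually constant and $x^k\to0$.

Finally, let $v_i:=\phi(e_i\tp)$, so that $\phi(z)\le|z|v$. Then \eqref{eq:semi} gives $0\le v\le\sum_B|B|v$, which forces $v=0$ under the spectral condition.
\end{proof}

The spectral condition for $\mathcal B$ already occurs inside the proof of \eqref{eq:Q} in \cite{GZM}, where it is deduced from \cite{Baudet}. Inequality \eqref{eq:semi} also retains cancellations that take place over several iterations, which we need in Proposition~\ref{prop:below}.

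\section{Shift thresholds}\label{sec:main}

\subsection{Problem and partitions}

Fix $d\in\{2,3\}$ and $c\in\mathbb R^d$. Discretize $-\Delta u+c\cdot\nabla u$ on $(0,1)^d$, with Dirichlet conditions, by centered differences with $h=1/(n+1)$, and multiply by $h^2$. Then $A$ is the Kronecker sum of the $n\times n$ matrices
\[
\operatorname{tridiag}(-1-c_jh/2,\ 2,\ -1+c_jh/2),\qquad j=1,\dots,d.
\]
We assume throughout that $|c_j|h\le1$ for all $j$. The diagonal HSS splittings are
\[
M=\beta I,\qquad F=\alpha I,\qquad\beta:=\alpha+2d.
\]
The letter $C$ denotes positive constants that depend only on $c$.

\begin{definition}
Let $1\le r\le d$. An \emph{$r$-partition} divides $\{1,\dots,n\}$, in each direction $j\le r$, into at least two intervals of at least two points each. Its blocks are the products of these intervals with $\{1,\dots,n\}^{d-r}$. Let $\mathcal C_j$ be the set of right endpoints, other than $n$, of the intervals in direction $j$. The set of \emph{cross points} is $\mathcal C:=\mathcal C_1\times\dots\times\mathcal C_r$. A shift is \emph{safe} for the partition if $x^k\to0$ for every schedule and every $x^0$.
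\end{definition}

Put $Z_p:=e_pe_p\tp$ and $Z:=\sum_{p\in\mathcal C}Z_p$. The norm of the Green's matrix of the cross points is
\begin{equation}\label{eq:g}
g:=\rho\big((G_{pp'})_{p,p'\in\mathcal C}\big)=\max_{x\ne0}\frac{x\tp Zx}{x\tp Lx}\ge\frac1{2r}.
\end{equation}

A diagonal similarity transforms $A$ into $2dI-E_1-\dots-E_d$. Here $E_j$ is the adjacency matrix of the grid in direction $j$, multiplied by
\[
\gamma_j:=(1-c_j^2h^2/4)^{1/2},\qquad 3/4\le\gamma_j^2\le1.
\]
The spectrum of $A$ lies in $(0,4d)$, and its extreme points tend to $0$ and $4d$ as $n\to\infty$. We have $T=\chi(A)$, where
\begin{equation}\label{eq:chi}
\chi(\lambda):=1-\frac{\lambda(2\alpha+2d-\lambda)}{\alpha\beta}\ge-\frac{d^2}{\alpha\beta}.
\end{equation}
For $\alpha\ge d$, the spectrum of $T$ thus lies in $[-1/3,1)$. For $\alpha<d$, the synchronous iteration diverges on fine grids. In comparison, for fixed $\alpha<2d$,
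\[
\rho(|Q|)^2=\rho(|T_F||T_M|)\longrightarrow\frac{4d-\alpha}{\alpha}>1\qquad(n\to\infty).
\]

We now diagonalize $E_{r+1}+\dots+E_d$ by a change of basis in the uncut directions. Both transformations commute with every $\Pi_s$. For each schedule, \eqref{eq:async} therefore splits into independent schemes on $\{1,\dots,n\}^r$, which we call \emph{modes}. There is one for each eigenvalue $\eta$ of the uncut part. We have $|\eta|\le2(d-r)$, with a single mode $\eta=0$ if $r=d$. Keeping the same letters for the matrices of a mode, we have
\begin{equation}\label{eq:mode}
A=(2d-\eta)I-E,\qquad\beta T_M=E+aI,\qquad\alpha T_F=E-bI,
\end{equation}
where
\[
E:=E_1+\dots+E_r,\qquad a:=\alpha+\eta,\qquad b:=2d-a.
\]
We also write $\Gamma:=\gamma_1+\dots+\gamma_r$.

\subsection{Convergence conditions}

\begin{lemma}\label{lem:rows}
Let $\alpha\ge d$, and consider one mode.
\begin{enumerate}
\item[(i)] If $ab\le0$, then the mode converges for every schedule.
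\item[(ii)] If $a,b>0$ and $d-r\le1$, then the row sums of $\alpha\beta\sum_{B\in\mathcal B}|B|$ are at most
\[
2r(2r+2d)-\min\{ab,1/2\}.
\]
If $a,b>0$, $d=3$ and $r=1$, then they are at most $25$.
\item[(iii)] If $a,b>0$ and $\sigma:=|a-b|/2$, then the row sums of $\alpha\beta\sum_{B\in\mathcal B'}|B|$ are at most
\[
R(\sigma):=4r^2+4r\sigma+\max\{\sigma^2-d^2,\ d^2-\sigma^2-2r\}.
\]
The inequality is strict in the rows $i$ with $i_1\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $b\le0$, then $T_M$ and $T_F$ are nonnegative. If $a\le0$, conjugation by $\operatorname{diag}((-1)^{i_1+\dots+i_r})$ makes them both nonpositive. In either case $\sum_B|B|$ is similar to $T$, and Lemma~\ref{lem:semi} gives (i).

Let $a,b>0$. The entries in row $i$ of the matrices $\alpha\beta B$ are sums over paths $i\to i'\to l$, with weights $(E-bI)_{ii'}(E+aI)_{i'l}$. Exactly the paths with $i'=i$ have negative weight. Let $w_1$ and $w_2$ be the sums of $E_{il}$ and of $E_{il}^2$ over the neighbors $l$ in the block of $i$. There is such a neighbor in every direction, so
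\[
w_1\ge\Gamma,\qquad w_2\ge\sum_{j\le r}\gamma_j^2\ge3/4.
\]
The path $i\to i\to i$, of weight $-ab$, belongs to the same entry as the paths $i\to l\to i$ inside the block, whose total weight is $w_2$. For a neighbor $l$ in the block, the paths $i\to i\to l$ and $i\to l\to l$ also belong to the same entry. Their weights are $-bE_{il}$ and $aE_{il}$. With $t:=\min\{a,b\}\le d$, the row sum for $\mathcal B$ is therefore
\begin{equation}\label{eq:row}
\big((E+bI)(E+aI)\one\big)_i-2\min\{ab,w_2\}-2tw_1.
\end{equation}
For $d=3$ and $r=1$, this is at most $(2+a)(2+b)\le25$. In general, since $ab=t(2d-t)$ and $\Gamma\le r$, it is at most
\[
\begin{aligned}
&4\Gamma^2+(4d-2t)\Gamma+ab-2\min\{ab,3/4\}\\
&\qquad\le2r(2r+2d)+t(2d-2r-t)-2\min\{ab,3/4\}.
\end{aligned}
\]
If $d-r\le1$, then $t(2d-2r-t)\le t(2-t)\le\min\{ab,1\}$. Moreover,
\[
2\min\{ab,3/4\}-\min\{ab,1\}\ge\min\{ab,1/2\},
\]
which proves (ii).

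For $\mathcal B'$, the paths $i\to i\to l$ and $i\to l\to l$ belong to the same entry for every neighbor $l$. Thus $w_1$ is replaced by $(E\one)_i$ in \eqref{eq:row}, and the row sum becomes
\[
\begin{aligned}
&(E^2\one)_i+2\sigma(E\one)_i+\max\{-ab,\ ab-2w_2\}\\
&\qquad\le4\Gamma^2+4\sigma\Gamma+\max\Big\{-ab,\ ab-2\sum_{j\le r}\gamma_j^2\Big\}.
\end{aligned}
\]
The inequality is strict if $i_1\le2$, because then $(E^2\one)_i<4\Gamma^2$. The right-hand side increases with each $\gamma_j$. Setting $\gamma_j=1$ and using $ab=d^2-\sigma^2$ gives (iii).
\end{proof}

\begin{proposition}\label{prop:above}
Every $\alpha\ge\max\{d,2r\}$ is safe for every $r$-partition. If $r\ge2$ and $\alpha\ge2r-d+\sqrt{d^2-r}$, then every paired schedule converges.
\end{proposition}

\begin{proof}
In both statements $\alpha\ge d$, so only modes with $a,b>0$ need attention. In the first, $\alpha\beta\ge\max\{3d^2,\,2r(2r+2d)\}$. Lemma~\ref{lem:rows}(ii) gives row sums of $\sum_B|B|$ below $1$, and Lemma~\ref{lem:semi} applies.

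For the second statement, put $\sigma_0:=\sqrt{d^2-r}$ and $\sigma_1:=\alpha+d-2r\ge\sigma_0$. The second term of the maximum defining $R$ is active only for $\sigma\le\sigma_0<2r$, so $R$ is increasing on $[0,\infty)$. Since $\sigma=|\alpha-d+\eta|\le\sigma_1$,
\[
R(\sigma)\le R(\sigma_1)=(2r+\sigma_1)^2-d^2=\alpha\beta.
\]
Hence $\sum_{B\in\mathcal B'}|B|$ is substochastic, with row sums below $1$ when $i_1\le2$. Every other row leads to such a row through the positive entries that decrease $i_1$ by $2$. The spectral radius is therefore below $1$.
\end{proof}

When $\alpha<2r$, one iteration no longer gives enough cancellation. Away from the cross points, however, there is always a direction with no interface nearby. Along it, the negative weights can be cancelled over many iterations.

\begin{proposition}\label{prop:below}
There is a constant $C_1>0$ such that $\alpha$ is safe whenever $r\ge2$, $d\le\alpha<2r$ and $(2r-\alpha)g\le C_1$.
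\end{proposition}

\begin{proof}
Put $\varepsilon:=2r-\alpha$. By \eqref{eq:g}, we can make $\varepsilon$ as small as needed by decreasing $C_1$. We have $d-r\le1$ and $\alpha\beta\ge2r(2r+2d)-18\varepsilon$. Lemmas~\ref{lem:semi} and \ref{lem:rows} therefore settle all modes except those with $0<ab\le18\varepsilon$. Fix such a mode. Since $a\ge\alpha-2\ge1$, we have $0<b\le18\varepsilon$. For small $\varepsilon$, it follows that $a\ge b$ and $ab\le3/4$, whence
\begin{equation}\label{eq:pos}
(E_j-bI)(E_j+aI)=E_j^2-abI+(a-b)E_j\ge0\qquad(j\le r).
\end{equation}
In the same way, $T\ge0$. Take $\phi$ from Lemma~\ref{lem:semi} and put $v_i:=\phi(e_i\tp)$. We have to prove that $v=0$.

\emph{Step 1: a local inequality.} Let $D_i$ be the distance from $i$ to $\mathcal C$, and put $k_i:=\max\{1,\lfloor(D_i-1)/2\rfloor\}$. We construct a matrix $N\ge0$ such that
\begin{equation}\label{eq:local}
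v_i\le(T^{k_i}v)_i+(Nv)_i,\qquad\sum_lN_{il}\le Cb\,k_i\,(0.95)^{k_i},
\end{equation}
and $N_{il}=0$ for $|i-l|>2k_i$. Since $\sum_B|B|\le|T_F|T_M=T+(2b/\alpha)T_M$, we can use row $i$ of $(2b/\alpha)T_M$ when $D_i\le2$.

Let $D_i\ge3$ and $k:=k_i$. As $\mathcal C$ is a product set, there is a direction $j$ with $\operatorname{dist}(i_j,\mathcal C_j)=D_i>2k$. Write $\alpha T_F$ as the sum of $E_j-bI$ and of $2r-2$ weighted one-sided shifts in the other directions. Write $\beta T_M$ likewise, with $E_j+aI$. Expanding all $2k$ factors expresses $e_i\tp T^k$ as a sum of row vectors $z_\omega$.

Every partial product in this expansion is supported on a segment in direction $j$ whose $j$-th coordinates are within $2k$ of $i_j$. Such a segment lies in a single block. The projectors in \eqref{eq:semi} thus either preserve or annihilate each partial product. Applying \eqref{eq:semi} and the triangle inequality $k$ times gives
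\[
v_i\le\sum_\omega\phi(z_\omega)\le\sum_\omega|z_\omega|v=(T^kv)_i+\sum_\omega(|z_\omega|-z_\omega)v.
\]
We take $\sum_\omega(|z_\omega|-z_\omega)$ as row $i$ of $N$.

Suppose that $z_\omega$ contains $\mu$ factors $E_j-bI$ and $\mu'$ factors $E_j+aI$. These factors commute with each other and with the shifts. If $\mu\le\mu'$, then $z_\omega\ge0$ by \eqref{eq:pos}. If $\mu>\mu'$, compare $z_\omega$ with the nonnegative vector obtained by replacing each $E_j-bI$ by $E_j$. This gives
\[
\big\||z_\omega|-z_\omega\big\|_1\le\frac{2\big((2+b)^\mu-2^\mu\big)(2+a)^{\mu'}}{(\alpha\beta)^k}\le kb\,2^{\mu-\mu'}\frac{(2+b)^\mu(2+a)^{\mu'}}{(\alpha\beta)^k}.
\]
Summing the last expression over all $\omega$, we find
\[
\sum_lN_{il}\le kb\left(\frac{(2r+2+2b)(2r-1+a/2)}{\alpha\beta}\right)^k.
\]
As $\varepsilon\to0$, the fraction tends to $30/32$, $36/40$ and $64/72$ for $(d,r)=(2,2)$, $(3,2)$ and $(3,3)$, respectively. It is thus below $0.95$ for small $\varepsilon$, which proves \eqref{eq:local}.

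\emph{Step 2: comparison with the Laplacian.} If $N_{il}\ne0$ and $p\in\mathcal C$ is nearest to $i$, then $|i-p|+|l-p|\le6k_i+4\le10k_i$. With $\theta:=(0.96)^{1/10}$, we deduce
\[
N\le N':=Cb\sum_{p\in\mathcal C}\psi_p\psi_p\tp,\qquad(\psi_p)_i:=\theta^{|i-p|}.
\]
Extend a vector $x$ by zero to $\mathbb Z^r$. Its translate by $o\in\mathbb Z^r$ differs from $x$ by at most $r|o|(x\tp Lx)^{1/2}$ in the Euclidean norm. Minkowski's inequality and \eqref{eq:g} yield
\[
\begin{aligned}
\Big(\sum_{p\in\mathcal C}(\psi_p\tp x)^2\Big)^{1/2}&\le\sum_{o\in\mathbb Z^r}\theta^{|o|}\Big(\sum_{p\in\mathcal C}x_{p+o}^2\Big)^{1/2}\\
&\le\sum_{o\in\mathbb Z^r}\theta^{|o|}\big(\sqrt g+r|o|\big)(x\tp Lx)^{1/2}.
\end{aligned}
\]
Since $g\ge1/6$, this gives $0\preceq N'\preceq C\varepsilon gL$. On the other hand, $2d-\eta\ge2\Gamma$ implies $A\succeq(\sqrt3/2)L$. Also $(2\alpha+2d)I-A\succeq2(\alpha-d)I\succeq I$ for small $\varepsilon$. By \eqref{eq:chi}, $I-T\succeq C^{-1}L$. For $C_1$ small enough, we conclude that $N'\preceq\frac12(I-T)$.

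\emph{Step 3: a maximum principle.} The matrix $P:=N'(I-T)^{-1}$ is nonnegative, and $\rho(P)\le1/2$ by Step 2. Put
\[
\zeta:=(I-P)^{-1}\one>0,\qquad u:=(I-T)^{-1}\zeta>0.
\]
Then $Nu\le P\zeta<\zeta$. Since $T\ge0$ and $Tu=u-\zeta$, we have $T^ku\le u-\zeta$ for every $k\ge1$. Consequently,
\[
(T^{k_i}u)_i+(Nu)_i<u_i\qquad\text{for all }i.
\]
If $v\ne0$, this contradicts \eqref{eq:local} at an index that maximizes $v_i/u_i$.
\end{proof}

\subsection{Divergence conditions}

As in \cite{CM}, old iterates will be used to counteract negative coefficients. Here they can only be supplied block by block, and the schedule has to be fresh.

In this subsection, $\alpha\ge d$ and we take the mode with the largest $\eta$, for which
\begin{equation}\label{eq:top}
0\le2(d-r)-\eta\le Ch^2.
\end{equation}
We treat two cases together: fresh schedules with the family $\mathcal B$, and paired schedules with the family $\mathcal B'$.

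Let $E_0:=\sum_s\Pi_sE\Pi_s$ and $T_0:=\sum_sB_{sss}=\chi((2d-\eta)I-E_0)$. The extreme eigenvalues of $E$ are $\pm\rho(E)$, and their eigenvectors have no zero entry. The Perron--Frobenius theorem gives $\rho(E_0)<\rho(E)$. Since $\chi$ is strictly convex,
\begin{equation}\label{eq:T0}
-1/3\le\lambda_{\min}(T_0)\le\lambda_{\max}(T_0)<\lambda_{\max}(T)<1,
\end{equation}
and $\lambda_{\max}(T)$ has an eigenvector with no zero entry. Put
\[
J:=(I-T_0)^{-1}(T-T_0)=I-(I-T_0)^{-1}(I-T).
\]

Let $\mathcal S_0:=\{I\}$. Let $\mathcal S_{j+1}$ consist of the matrices $X$ such that, for each $s$, either $\Pi_sX=\Pi_s$ or
\begin{equation}\label{eq:S}
\Pi_sX=\sum_{q,t}B_{sqt}X_{sqt},\qquad X_{sqt}\in\mathcal S_j.
\end{equation}
In the paired case, we require $X_{ssq}=X_{sqq}$. These sets are nested, and each is closed under assembling a matrix from block rows of its members. By induction, $\mathcal S_j\mathcal S_{j'}\subset\mathcal S_{j+j'}$. Thus $\mathcal S:=\bigcup_j\mathcal S_j$ is a semigroup containing $I$ and $T$.

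\begin{lemma}\label{lem:reach}
Let $X\in\mathcal S$. Every finite fresh (respectively, paired) schedule has a finite extension of the same type whose last iterate is $X'x^0$ for all $x^0$, with $X'$ arbitrarily close to $XJ$.
\end{lemma}

\begin{proof}
We say that such an extension reaches $X$. To reach $I$, let all processes update repeatedly, with $\delta_s(q,k)=\delta'_s(q,k)=0$ for $q\ne s$. Since $y^0=T_Mx^0$, this gives
\[
x^{k+1}=T_0x^k+(T-T_0)x^0,
\]
which converges to $Jx^0$ by \eqref{eq:T0}.

Assume the claim for $\mathcal S_j$. Let $X\in\mathcal S_{j+1}$, and let $\Omega$ be the set of blocks whose rows are given by \eqref{eq:S}. First reach the matrices $X_{sqt}$ one after another, at times $k_{sqt}$.

Next, for each $s\in\Omega$ and $q\ne s$, reach $X_{sqq}$ again, at a time $k_{sq}$. At that time, take a step with no update and with $\delta_q(t,k_{sq})=\delta'_q(t,k_{sq})=k_{sqt}$ for $t\ne q$. Then $\Pi_qy^{k_{sq}}$ approximates $\sum_t\Pi_qT_M\Pi_tX_{sqt}Jx^0$.

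Finally, reach the member of $\mathcal S_j$ whose block rows are $\Pi_sX_{sss}$ for $s\in\Omega$ and $\Pi_s$ otherwise. At that time $k$, take $\Omega_k=\Omega$ and, for $s\in\Omega$ and $q\ne s$,
\[
\delta'_s(q,k)=k_{sq},\qquad\delta_s(q,k)=k_{ssq}.
\]
In the paired case, take $\delta_s(q,k)=k_{sq}$ instead, which serves equally well because $X_{ssq}=X_{sqq}$. By \eqref{eq:S}, $x^{k+1}$ approximates $XJx^0$. Its error is a fixed linear function of finitely many errors, each of which can be made arbitrarily small.
\end{proof}

A schedule is called \emph{periodic} if it repeats one finite schedule, with the indices shifted to the start of each repetition. Its delays are then bounded.

\begin{proposition}\label{prop:div}
Let $\kappa>0$ and $\ell\ge1$. Suppose that, for every $p\in\mathcal C$, some product of $\ell$ members of $\mathcal B$ (respectively, $\mathcal B'$) equals $-\kappa Z_p$. There is a constant $C_0$, depending only on $c$, such that if $\kappa g>C_0\ell$, then the error grows exponentially for some $x^0$ and some periodic fresh (respectively, paired) schedule.
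\end{proposition}

\begin{proof}
It suffices to find $X\in\mathcal S$ with $\rho(XJ)>1$. Indeed, Lemma~\ref{lem:reach} then gives a finite schedule that updates every block and has $\rho(X')>1$, and we repeat it. Suppose, on the contrary, that $\rho(XJ)\le1$ on $\mathcal S$. Then $\tr(XJ)$ is bounded on $\mathcal S$. The linear span $\mathcal A$ of the semigroup $\mathcal S$ is an algebra, and
\begin{equation}\label{eq:trace}
\sup_{X\in\mathcal S}|\tr(UXVJ)|<\infty\qquad\text{for all }U,V\in\mathcal A.
\end{equation}

By \eqref{eq:top} and $L\succeq4h^2I$, we have $A\preceq L+Ch^2I\preceq C_0L$. With \eqref{eq:chi}, this gives
\[
I-T^\ell\preceq\ell(I-T)\preceq\ell A\preceq C_0\ell L.
\]
By \eqref{eq:g} and the hypothesis, the symmetric matrix $W:=T^\ell+\kappa Z$ has an eigenvalue greater than $1$. Let $\xi$ be a corresponding unit eigenvector. Since $\rho(T)<1$, there is $p\in\mathcal C$ with $\xi_p\ne0$.

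Let $B_\omega$ run over the products of $\ell$ members of the family, indexed by their sequences of factors. Iterating \eqref{eq:S} shows that $\sum_\omega B_\omega X_\omega\in\mathcal S$ for all choices of $X_\omega\in\mathcal S$. Given $\mathcal C'\subset\mathcal C$, take $X_\omega=I$ for the products attached to the points of $\mathcal C'$, and $X_\omega=X$ for all others. We obtain
\begin{equation}\label{eq:switch}
T^\ell X+\kappa\sum_{p'\in\mathcal C'}Z_{p'}(X-I)\in\mathcal S\qquad(X\in\mathcal S).
\end{equation}
The algebra $\mathcal A$ contains all polynomials in $T$. These include $(I-T)^{-1}$, $(I-T^\ell)^{-1}$ and the orthogonal projector $\Psi$ onto the eigenspace of $\lambda_{\max}(T)$. Taking $X=T$ and $\mathcal C'=\{p\}$ in \eqref{eq:switch} then shows that $Z_p\in\mathcal A$.

Taking $\mathcal C'=\mathcal C$ shows that $\mathcal S$ contains the sequence $X_0:=I$, $X_{K+1}:=WX_K-\kappa Z$. By induction,
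\[
I-X_K=\Sigma_K(I-T^\ell),\qquad\Sigma_K:=I+W+\dots+W^{K-1}.
\]
Apply \eqref{eq:trace} with $U=\Psi Z_p$ and $V=(I-T^\ell)^{-1}Z_p\Psi$. Writing $u:=\Psi e_p$, we find that
\[
\tr\big(U(I-X_K)VJ\big)=(\Sigma_K)_{pp}\;u\tp Ju
\]
is bounded in $K$. The range of $\Psi$ contains a vector with no zero entry, so $u\ne0$. By \eqref{eq:T0},
\[
u\tp Ju\ge\left(1-\frac{1-\lambda_{\max}(T)}{1-\lambda_{\max}(T_0)}\right)u\tp u>0.
\]
For odd $K$, the polynomial $1+\lambda+\dots+\lambda^{K-1}$ is positive on $\mathbb R$. The spectral decomposition of $W$ therefore gives $(\Sigma_K)_{pp}\ge K\xi_p^2$, which is a contradiction.
\end{proof}

The required products exist because successive crossings of the interfaces isolate the corner of a block.

\begin{lemma}\label{lem:words}
Put $\vartheta:=(\alpha\beta)^{-r}\prod_{j\le r}\gamma_j^2$, and let $p\in\mathcal C$. There are a product of $3r+2$ members of $\mathcal B$ and a product of $2r+1$ members of $\mathcal B'$ that equal, respectively,
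\[
-\frac{\vartheta^3\gamma_1^2\,ab}{(\alpha\beta)^2}\,Z_p\qquad\text{and}\qquad-\frac{\vartheta^2}{\alpha\beta}\Big(ab-\sum_{j\le r}\gamma_j^2\Big)Z_p.
\]
\end{lemma}

\begin{proof}
If the blocks $s$ and $q$ are adjacent in direction $j$, then $B_{sqs}$ is $\gamma_j^2/(\alpha\beta)$ times the projector onto the face of $s$ next to $q$. This matrix belongs to both families. Let $s$ be the block of $p$, and let $s'$ be the block of $p':=p+(1,0,\dots,0)$. Each of these two points is the intersection of $r$ such faces of its block. Hence $Y:=\vartheta Z_p$ and $Y':=\vartheta Z_{p'}$ are products of $r$ members of either family. From \eqref{eq:mode},
\[
(B_{sss'})_{pp'}=-\frac{b\gamma_1}{\alpha\beta},\qquad(B_{s'ss})_{p'p}=\frac{a\gamma_1}{\alpha\beta},\qquad(B_{sss})_{pp}=\frac{\sum_{j\le r}\gamma_j^2-ab}{\alpha\beta}.
\]
The two products are $YB_{sss'}Y'B_{s'ss}Y$ and $YB_{sss}Y$.
\end{proof}

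\subsection{Main results}

\begin{theorem}\label{th:green}
There are constants $0<C_1<C_2$, depending only on $c$, with the following property. Let $2\le r\le d\le3$ and $d\le\alpha<2r$. Consider any $r$-partition of a grid with $\max_j|c_j|h\le1$.
\begin{enumerate}
\item[(i)] If $(2r-\alpha)g\le C_1$, then $\alpha$ is safe.
\item[(ii)] If $(2r-\alpha)g\ge C_2$, then the error grows exponentially for some $x^0$ and some periodic fresh schedule.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{prop:below}. In the mode with the largest $\eta$, we have $a\ge2$, $b\ge2r-\alpha$ and $\alpha\beta\le72$. Lemma~\ref{lem:words} thus provides the products required by Proposition~\ref{prop:div}, with $\ell\le11$ and $\kappa\ge(2r-\alpha)/C$. This proves (ii).
\end{proof}

\begin{corollary}\label{cor:equal}
Suppose that each cut direction is divided into $\nu\ge2$ intervals of width $w\ge2$, so that $n=\nu w$ and $m=\nu^r$. Then $g$ lies between two absolute positive multiples of
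\[
m+\log n\quad(r=2),\qquad\qquad1+m/n\quad(r=3).
\]
Theorem~\ref{th:green} therefore holds, with other constants, with these quantities in place of $g$.
\end{corollary}

\begin{proof}
For $1\le t<\nu$, at most $Ct^{r-1}$ cross points lie at distance $tw$ from a given one. We bound $g$ by the largest row sum of $(G_{pp'})$ and use Lemma~\ref{lem:green}. For $r=2$ and $r=3$, respectively, this gives
\[
\begin{aligned}
g&\le C\Big(\log n+\sum_{t=1}^{\nu-1}t\log\frac{2\nu}{t}\Big)\le C(\log n+m),\\
g&\le C\Big(1+\sum_{t=1}^{\nu-1}\frac tw\Big)\le C\Big(1+\frac mn\Big).
\end{aligned}
\]
Conversely, at least $(\nu/3)^r$ cross points lie in $[n/4,3n/4]^r$. The vector $x_i:=\prod_{j\le r}\sin(\pi hi_j)$ thus satisfies $x\tp Zx\ge m/C$ and $x\tp Lx\le Cn^{r-2}$. Hence $g\ge m/(Cn^{r-2})$. We also have $g\ge1/6$. For $r=2$, a cross point $p$ in the same central region gives $g\ge G_{pp}\ge C^{-1}\log n$. None of these constants involves $c$.
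\end{proof}

\begin{theorem}\label{th:threshold}
Fix $d\in\{2,3\}$, $c\in\mathbb R^d$ and $1\le r\le d$. A shift $\alpha>0$ is safe for all $r$-partitions of all grids with $\max_j|c_j|h\le1$ if and only if
\[
\alpha\ge\max\{d,\,2r\}.
\]
All paired schedules converge from every $x^0$, for all these grids and partitions, if and only if
\[
\alpha\ge\max\big\{d,\ 2r-d+\sqrt{d^2-r}\big\}.
\]
\end{theorem}

\begin{proof}
For $r=1$, both bounds equal $d$. Sufficiency thus follows in all cases from Proposition~\ref{prop:above}. If $\alpha<d$, then the synchronous schedule, which is paired, diverges on fine grids.

It remains to consider $r\ge2$ and a fixed $\alpha\ge d$ below the stated bound. Take intervals of width $2$ and let $n\to\infty$ through even values. By Corollary~\ref{cor:equal}, $g\to\infty$. The first necessity statement now follows from Theorem~\ref{th:green}(ii). For the second, the mode with the largest $\eta$ satisfies
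\[
ab-\sum_{j\le r}\gamma_j^2\longrightarrow d^2-(\alpha+d-2r)^2-r.
\]
The limit is positive, because $0\le\alpha+d-2r<\sqrt{d^2-r}$. By Lemma~\ref{lem:words}, Proposition~\ref{prop:div} applies to $\mathcal B'$ for large $n$, with $\kappa$ bounded away from zero.
\end{proof}

\begin{remark}
The cases $r=2$ and $r=3$ differ when the number of processes is fixed. With $2\times2$ equal blocks, every $\alpha<4$ becomes unsafe under refinement. With a bounded number of equal boxes, some fixed $\alpha<6$ remains safe on all grids, and this stays true as long as $m/n$ is bounded. The difference reflects the recurrence of the random walk in two dimensions and its transience in three. The cross points act as a weak attractive potential, and $g$ plays the role of the Birman--Schwinger norm in the theory of bound states \cite{RS}.
\end{remark}

\section{Implementation aspects}\label{sec:impl}

The convection-diffusion test of \cite{GZM} has $d=3$, $n=100$ and $c_j=20$, so it satisfies our grid assumption. For this problem, Theorem~\ref{th:threshold} guarantees convergence of \eqref{eq:async} at $\alpha=3$ on every slab partition. Slabs one point wide may also be allowed, since the bound $25$ in Lemma~\ref{lem:rows} does not use the width. The smaller shift is useful: by \eqref{eq:chi}, passing from $\alpha=2d$ to $\alpha=d$ multiplies $1-\rho(T)$ by a factor that tends to $16/9$ under refinement.

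Scheme \eqref{eq:async} requires separate reception buffers for $x$ and $y$. A paired schedule is obtained if each process sends $x^k$ and $y^k$ in one message and reads its buffers once per iteration. Algorithm~3 of \cite{GZM} uses a common buffer for both half-steps, and that paper does not specify the partition or the matrix scaling of its runs. Our results concern its mathematical scheme and do not certify those particular runs.

The divergent schedules have bounded delays and use current local data, but they read old messages after newer ones. With delivery in order, all our sufficient conditions remain valid, while their necessity for $r\ge2$ is not established. Finally, the constants $C_1$ and $C_2$ given by the proofs are far apart. Theorem~\ref{th:green} identifies the order of the safe margin and is not meant as a numerical test for a given moderate grid.

\section{Conclusion}\label{sec:con}

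For the model convection-diffusion problem on Cartesian blocks at least two points wide, the uniformly safe shifts of asynchronous diagonal HSS are exactly $\alpha\ge\max\{d,2r\}$. The previously known bound $2d$ is sharp when all directions are cut, and is twice the true threshold for slabs. For $r\ge2$, the margin below $2r$ is governed by the Green's matrix of the cross points, and pairing the two half-steps lowers the threshold by an explicit amount. Variable coefficients, irregular partitions and the exact thresholds for ordered delivery with $r\ge2$ remain open.

\end{document}
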